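# Locating the Limit of the Steepest Descent Method for the Exponential Penalty in Linear Programming

Claude

*Autonomous unpublished manuscript*

Let $f(x,r)$ be the exponential penalty of a linear program $\min\{c'x: Ax\le b\}$ whose optimal set is nonempty and bounded. We consider the equation

$$\dot u(t)=-\nabla_x f(u(t),r(t)),\qquad u(t_0)=u_0,$$

where $r$ is measurable, locally bounded away from zero, and at most $\varepsilon\le1$. For fixed $u_0$, we show that the solution stays forever within $O(\varepsilon\ln(3/\varepsilon))$ of a polygonal line that does not depend on $r$. One scalar integral of $r$ gives its position along this line. When $r(t)\to0$, this locates the limit of $u(t)$ to the same accuracy, whatever the rate of decay. The order of the error is optimal. For $r(t)\to0$ we also show that the limit is a relative interior point of the optimal set. Outside an explicit exceptional class of programs, we give a necessary and sufficient condition on $r$ for the convergence of the associated multipliers.

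*Keywords:* linear programming, exponential penalty, steepest descent, sweeping process, dual convergence.

*Mathematics Subject Classification:* 90C05, 34E15, 49M30.

## 1. Introduction

The subject of this paper is the evolution equation

$$(E)\qquad \dot u(t)=-\nabla_x f(u(t),r(t)),\qquad u(t_0)=u_0,$$

in which

$$f(x,r)=c'x+r\sum_{i=1}^m\exp[(A_ix-b_i)/r]$$

is the exponential penalty of the linear program

$$(P)\qquad \min_x\{c'x: Ax\le b\}.$$

The optimal set $S$ is always assumed nonempty and bounded. We ask which point of $S$ is reached, given $u_0$ and $r(\cdot)$.

Cominetti [7] studied (E) for $r$ of class $C^1$ decreasing to $0$. He proved convergence to some point of $S$ under the condition

$$\text{Fast Decay:}\quad \int^\infty r\,e^{-a/r}\,dt<\infty\quad\text{for all }a>0.$$

He also proved convergence to the *centroid* $x^*$, the limit of the minimizers of $f(\cdot,r)$ found in [9], under the condition

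$$\text{Slow Decay:}\quad \int^\infty r^{-1}e^{-a/r}\,dt=\infty\quad\text{for all }a>0.$$

Abstract versions of the slow regime appear in [2, 3]. Baillon and Cominetti [4] showed that convergence to a point of $S$ requires no condition on the rate at which $r$ tends to $0$. They also gave sufficient conditions for the convergence of the multipliers

$$\mu_i(t)=\exp[(A_iu(t)-b_i)/r(t)].$$

Proximal iterations and other penalties are treated in [1, 8]. To our knowledge, these works identify the primal limit only in the slow regime, where it does not depend on $u_0$.

Our main result, Theorem 3.2, describes the whole trajectory in every regime. To each $u_0$ we attach a polygonal line ending at $x^*$, built from finitely many least-norm problems. If $r\le\varepsilon\le1$, the solution follows this line with error at most $C\varepsilon\ln((3+\|u_0\|)/\varepsilon)$, uniformly in $t$ and in $r(\cdot)$. The part of the line inside $S$ is parametrized as $R_a(u_0)$, $0\le a\le\infty$. If moreover $r\to0$, then up to the same error

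$$\lim_{t\to\infty}u(t)\approx R_{\bar a}(u_0),\qquad \bar a=\inf\Big\{a>0:\int_{t_0}^\infty e^{-a/r(t)}\,dt\le1\Big\}.$$

The logarithmic factor is necessary (Example 3.4). Both convergence theorems of [7], and the primal convergence proved in [4], follow from this estimate (Theorem 3.3).

Two further results hold for $r\to0$. The limit always lies in the relative interior of $S$ (Theorem 4.1). Outside an explicit exceptional class of programs, we determine exactly when $\mu(t)$ converges (Theorem 4.2). For nonincreasing $r$ the condition is $r(t+r(t))/r(t)\to1$.

Several ideas come from elsewhere. The curve $a\mapsto R_a(u_0)$ is an instance of Moreau's sweeping process [16]. Exponential penalties were used in [10] to approximate a given sweeping process on a bounded time interval; here the moving set is produced by the dynamics, over exponentially long times. Lemma 2.2 is a form of the known Lipschitz stability of reflection in a polyhedron [11, 14, 15]. The integrals $\int e^{-a/r}dt$ play a similar part in Hajek's theorem on simulated annealing [12]. The distance to the optimal set is used as a Lyapunov function in [4].

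Section 2 constructs the polygonal line. Section 3 treats the primal trajectory and Section 4 the multipliers.

## 2. Preliminaries

Let $I=\{1,\dots,m\}$, $s_i(x)=b_i-A_ix$ and $L=\max_i\|A_i\|$. Since $S$ is nonempty and bounded, the $m\times n$ matrix $A$ has rank $n$. The letter $C$ denotes constants that depend only on $(A,b,c)$ and may change from line to line.

Let $I_0$ be the set of indices $i$ with $s_i\equiv0$ on $S$. By the strict complementarity theorem of linear programming,

$$c=-\sum_{i\in I_0}\lambda_iA_i'\quad\text{for some }\lambda_i>0\ (i\in I_0).\tag{2.1}$$

Thus $S$ consists of the feasible points at which $s_i=0$ for all $i\in I_0$.

We shall use Hoffman's bound [13]. For a solvable system of linear equations and inequalities, every point violates some constraint by at least $\gamma$ times its distance to the solution set, where $\gamma>0$ depends only on the matrix. Only finitely many matrices occur below, so one $\gamma$ serves for all.

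**The centroid.** We recall the successive max-min construction behind the centroid of [9]. Put $\ell_0=0$, and $\sigma_i=0$ for $i\in I_0$. Given $I_k$, let

$$M_k=\{x: s_i(x)=\sigma_i\text{ for all }i\in I_k\}.$$

If $I_k\ne I$, let

$$\ell_{k+1}=\max_{x\in M_k}\ \min_{i\notin I_k}s_i(x).$$

Form $I_{k+1}$ by adding to $I_k$ the indices $i$ for which $s_i=\ell_{k+1}$ at every maximizer, and put $\sigma_i=\ell_{k+1}$ for these.

Inductively, $\{x\in M_k:s_i(x)\ge\ell_k,\ i\notin I_k\}$ is a nonempty compact subset of $S$ on which no $s_i$ with $i\notin I_k$ is identically $\ell_k$. Hence the maximum is attained, and averaging points shows that $\ell_{k+1}>\ell_k$. Averaging maximizers shows that $I_{k+1}\neq I_k$. The process ends with $I_p=I$ and $M_p=\{x^*\}$, so $\sigma_i=s_i(x^*)$. We set $\ell_{p+1}=\infty$.

Define a decreasing family of polyhedra, all containing $x^*$, by

$$S_a=\{x: s_i(x)\ge a,\ i\in I\}\quad(a<0),$$

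$$S_a=\{x\in S: s_i(x)\ge\min(\sigma_i,a),\ i\in I\}\quad(0\le a\le\infty).$$

Induction on $k$ gives

$$S_a=\{x\in M_k: s_i(x)\ge a\text{ for all }i\notin I_k\}\qquad(\ell_k\le a\le\ell_{k+1}).\tag{2.2}$$

In particular $S_0=S$, and $S_a=\{x^*\}$ for $a\ge\ell_p$.

**The polygonal line.** The following fact is standard.

**Lemma 2.1.** *Let $\phi$ be a proper polyhedral convex function that is bounded below. Every solution of $\dot y\in-\partial\phi(y)$ starting in $\operatorname{dom}\phi$ has finitely many affine pieces and stops at a minimizer. Its velocities belong to a finite set depending only on $\phi$.*

**Proof.** By [6, Thms. 3.1 and 3.2], the solution exists and is unique. Its right derivative is right-continuous and equals minus the least-norm element of $\partial\phi(y)$. Moreover $\frac d{dt}\phi(y)=-\|\dot y\|^2$ almost everywhere.

Since $\partial\phi$ takes finitely many values, the velocity is constant on an interval to the right of each time. At the end of a maximal such interval, the old subgradient still belongs to $\partial\phi(y)$, so the new one has strictly smaller norm. Hence there are finitely many changes. The last velocity is zero because $\phi$ is bounded below. □

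Starting from $u_0$, we concatenate three kinds of steepest descent curves.

1. Follow the curve of $\phi=\max(0,-s_1,\dots,-s_m)$ from $u_0$. For $a\le0$, let $\xi(a)$ be its first point at which $\phi\le-a$.
2. Let $y(\tau)$, $\tau\ge0$, be the curve issued from $\xi(0)$ for the function equal to $c'x$ on the feasible set and to $+\infty$ elsewhere. It stops at a point $\zeta(0)\in S$.
3. For $k=0,\dots,p-1$, let $\phi_k=\max_{i\notin I_k}(-s_i)$ on $M_k$ and $\phi_k=+\infty$ elsewhere. Follow its curve from $\zeta(\ell_k)$. For $\ell_k\le a\le\ell_{k+1}$, let $\zeta(a)$ be the first point at which $\phi_k\le-a$. Put $\zeta(a)=x^*$ for $\ell_p\le a\le\infty$.

Let $\Gamma(u_0)$ be the resulting polygonal line, and write $R_a(u_0)=\zeta(a)$ for $a\ge0$. The map $R_a$ sends $\mathbb R^n$ into $S_a$ and fixes each point of $S_a$.

By Lemma 2.1, the functions $\xi$, $y$ and $\zeta$ are $C$-Lipschitz. Also, $c'y$ decreases at a rate of at least $1/C$ while $y$ moves, so $y$ stops before time $C(1+\|u_0\|)$. Away from finitely many parameter values, the subdifferential of a maximum gives coefficients $\nu_i$ with

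$$\frac{d\xi}{da}=-\sum_i\nu_iA_i',\qquad \nu_i\ge0,\quad s_i(\xi)\ge a,\quad\nu_i\,(s_i(\xi)-a)=0\quad(i\in I),\tag{2.3}$$

$$\dot y=-c-\sum_i\nu_iA_i',\qquad \nu_i\ge0,\quad s_i(y)\ge0,\quad\nu_i\,s_i(y)=0\quad(i\in I),\tag{2.4}$$

and, for $\ell_k<a<\ell_{k+1}$,

$$\frac{d\zeta}{da}=-\sum_i\nu_iA_i',\qquad \nu_i\ge0,\quad s_i(\zeta)\ge a,\quad\nu_i\,(s_i(\zeta)-a)=0\quad(i\notin I_k).\tag{2.5}$$

**A comparison lemma.** The next estimate does not deteriorate with the length of the time interval. Both the result and the type of Lyapunov function come from the theory of polyhedral reflection [11, 14, 15]. We prove the version that we need.

**Lemma 2.2.** *Let $w:[t_1,t_2]\to\mathbb R^n$ be absolutely continuous, let $g\ge0$ be integrable, and let $\eta>0$. Suppose that for almost every $t$ there are reals $\theta_i$ such that*

$$\Big\|\dot w+\sum_i\theta_iA_i'\Big\|\le g(t),\qquad \theta_i\,A_iw\ge0\ \text{ whenever }|A_iw|>\eta .$$

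*Then $\|w(t_2)\|\le\|w(t_1)\|+C\eta+\int_{t_1}^{t_2}g$.*

**Proof.** Let $V$ range over the subspaces $\{x:A_ix=0,\ i\in J\}$, $J\subset I$, and let $P_V$ be the orthogonal projection onto $V$. Let $\omega$ be the least nonzero value of $\|P_VA_i'\|$. Choose $0=q_0<\dots<q_n$ with $\omega\sqrt{q_{k+1}-q_k}>1+L\sqrt{q_k}$, and set

$$\Psi_V(w)=\big(\|P_Vw\|^2+\eta^2q_{\operatorname{codim}V}\big)^{1/2},\qquad\Psi=\max_V\Psi_V>0.$$

Then $\|w\|\le\Psi(w)\le\|w\|+\eta\sqrt{q_n}$.

Suppose that a subspace $V$ of codimension $k$ attains the maximum at $w$, and that $P_VA_i'\ne0$. Comparison with the subspace $\mathbb R^n$ gives $\|w-P_Vw\|\le\eta\sqrt{q_k}$. Comparison with $\tilde V=V\cap\ker A_i$ gives

$$\frac{(A_iP_Vw)^2}{\|P_VA_i'\|^2}=\|P_Vw\|^2-\|P_{\tilde V}w\|^2\ge\eta^2(q_{k+1}-q_k).$$

Therefore $|A_iP_Vw|>\eta+|A_i(w-P_Vw)|$. It follows that $|A_iw|>\eta$ and that $A_iw$ has the sign of $A_iP_Vw$. Hence $\theta_iA_iP_Vw\ge0$. This last inequality is trivial when $P_VA_i'=0$.

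Summing over $i$ yields $\langle P_Vw,\dot w\rangle\le\|P_Vw\|\,g$. At almost every time, the derivative of $\Psi(w)$ equals that of a maximizing $\Psi_V(w)$, so it is at most $g$. Integration finishes the proof. □

## 3. The steepest descent trajectory

Call $r:[t_0,\infty)\to(0,\infty)$ *admissible* if it is measurable, bounded, and bounded away from zero on compact intervals. Solutions of (E) are locally absolutely continuous and satisfy, almost everywhere,

$$\dot u=-c-\sum_i\mu_iA_i',\qquad\mu_i=e^{-s_i(u)/r}.$$

For $a\le0$ let $v_a(t)=u(t)$. For $\ell_k<a\le\ell_{k+1}$ let $v_a(t)$ be the projection of $u(t)$ onto $M_k$. Put

$$E_a=\|u-v_a\|,\qquad D_a=\operatorname{dist}(v_a,S_a).$$

**Proposition 3.1.** *For admissible $r$, problem (E) has a unique solution on $[t_0,\infty)$, and the distance between two solutions is nonincreasing. There are $K,\kappa,C>0$, depending only on $(A,b,c)$, such that the following hold for every $a\in\mathbb R$.*

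*(a) $\dot D_a\le-\kappa e^{-a/r}$ at almost every time at which $D_a\ge K(r+E_a)$.*

*(b) If $r\le\varepsilon\le1$, then $\|u(t)-x^*\|\le C(1+\|u_0\|)$ for all $t$, and*

$$\int_{t_0}^te^{-a/r}\ge C(1+\|u_0\|)\quad\Longrightarrow\quad\operatorname{dist}(u(t),S_a)\le C\varepsilon.$$

**Proof.** Carathéodory's theorem gives local existence and uniqueness. Monotonicity of $\nabla_xf(\cdot,r)$ gives the statement on distances. It also gives $\frac d{dt}\|u-x^*\|\le\|\nabla_xf(x^*,r)\|\le\|c\|+mL$, so solutions are global.

(a) Drop the subscript $a$, and let $x$ be the projection of $v$ onto $S_a$. Then $D\dot D=\langle\dot u,v-x\rangle$.

Suppose first that $a\ne0$. Let $J=\emptyset$ if $a<0$, and $J=I_k$ if $\ell_k<a\le\ell_{k+1}$. We have

$$D\dot D=-c'(v-x)+\sum_{i\notin J}\mu_i\,\big(s_i(v)-s_i(x)\big).$$

The first term vanishes for $a>0$ by (2.1), and is at most $\|c\|De^{-a/r}$ for $a<0$. A positive term of the sum has $s_i(v)>s_i(x)\ge a$, so it is at most $LDe^{-(a-LE)/r}$. By Hoffman's bound and (2.2), some $j\notin J$ satisfies $s_j(v)\le a-\gamma D$. Its term is at most $-\gamma De^{-(a-\gamma D+LE)/r}$. Thus, when $D>0$,

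$$\dot D\le e^{-a/r}e^{LE/r}\Big[\|c\|+mL-\gamma e^{(\gamma D-2LE)/r}\Big].$$

For $K$ large, the bracket is at most $-1$ whenever $D\ge K(r+E)$.

For $a=0$, put $\lambda_i=0$ outside $I_0$. Convexity and (2.1) give

$$-D\dot D\ge f(u,r)-f(x,r)\ge\sum_i\big[\lambda_is_i(u)+re^{-s_i(u)/r}\big]-mr.$$

For $i\in I_0$ use $\lambda_i\tau+e^{-\tau}\ge\lambda_i|\tau|-C$, and for the other indices use $e^{-\tau}\ge\max(-\tau,0)$. Hoffman's bound then yields $-D\dot D\ge D/C-Cr$, which proves (a).

(b) By (a), $D_0(t)\le\max(D_0(t_0),K\varepsilon)$. Since $S$ is bounded, $\|u-x^*\|\le\Theta:=C(1+\|u_0\|)$. Consequently $D_a\le\Theta$ for every $a$.

Suppose that $E_a\le C_1\varepsilon$ on $[t_1,\infty)$. By (a),

$$D_a(t)\le K(1+C_1)\varepsilon\quad\text{whenever}\quad\int_{t_1}^te^{-a/r}\ge\Theta/\kappa.\tag{3.1}$$

For $a\le0$ we may take $t_1=t_0$ and $C_1=0$, which proves the claim.

For $\ell_k<a\le\ell_{k+1}$ we show by induction on $k$ that $\int_{t_0}^te^{-a/r}\ge(k+2)\Theta/\kappa$ suffices. Choose $t_1$ with $\int_{t_0}^{t_1}e^{-a/r}=(k+1)\Theta/\kappa$. Since $e^{-\ell_k/r}\ge e^{-a/r}$, the result for $\ell_k$ gives $E_a\le\operatorname{dist}(u,S_{\ell_k})\le C\varepsilon$ on $[t_1,\infty)$. Now apply (3.1) and $\operatorname{dist}(u,S_a)\le E_a+D_a$. □

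For $t>t_0$, define the *depth* $a(t)\in\mathbb R$ by

$$\int_{t_0}^t e^{-a(t)/r(\tau)}\,d\tau=1.\tag{3.2}$$

Suppose $r\le\varepsilon$. The function $\ln\int_{t_0}^te^{-a/r}$ is increasing and locally Lipschitz in $t>t_0$, and its derivative in $a$ is at most $-1/\varepsilon$. Hence $a(\cdot)$ is well defined, strictly increasing and locally Lipschitz, with

$$a(t_0+1)=0,\qquad|a(t)|\le\varepsilon\,|\ln(t-t_0)|.\tag{3.3}$$

It tends to $-\infty$ as $t\downarrow t_0$. As $t\to\infty$, it tends to the number $\bar a\in(0,\infty]$ of the introduction.

**Theorem 3.2.** *Let $r$ be admissible with $r\le\varepsilon\le1$. Let $\xi,y,\zeta$ be the curves attached to $u_0$, and put*

$$z(t)=\xi\big(\min(a(t),0)\big)+\big[y(t-t_0)-y(0)\big]+\big[\zeta\big(\max(a(t),0)\big)-\zeta(0)\big].$$

*Then*

$$\sup_{t>t_0}\|u(t)-z(t)\|\le C\,\varepsilon\ln\frac{3+\|u_0\|}{\varepsilon},$$

*where $C$ depends only on $(A,b,c)$. The same bound holds for $\operatorname{dist}(u(t),\Gamma(u_0))$.*

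**Proof.** Take $t_0=0$. Write $N=(3+\|u_0\|)/\varepsilon$ and $\delta=\varepsilon\ln N\ge\varepsilon$. Let

$$a_-=\min\big(-1,\min_is_i(u_0)\big),\qquad h(t)=\max(a(t),a_-).$$

Using Proposition 3.1(b), fix $T=C(1+\|u_0\|)\ge1$ such that $y(t)=\zeta(0)$ and $D_0(t)\le C\varepsilon$ for $t\ge T$. By (3.3),

$$|a(t)|\le C\delta\qquad(\varepsilon\le t\le T).\tag{3.4}$$

The argument has four steps.

Step 1: *Lower bounds for the slacks.*

For $j>0$, (3.2) gives $\int_0^te^{-(a(t)-j\delta)/r}\ge N^j$. For a suitable constant $j$, Proposition 3.1(b) therefore places $u(t)$ within $C\varepsilon$ of $S_{a(t)-j\delta}$. Moreover $u_0\in S_{a_-}$, so Proposition 3.1(a) gives $D_{a_-}\le K\varepsilon$ at all times. Together these facts imply

$$s_i(u(t))\ge\min(\sigma_i,h(t))-C\delta\qquad(t>0,\ i\in I).\tag{3.5}$$

For $t\ge T$ we also have $c'u(t)\le c'x^*+C\varepsilon$ and $a(t)\ge0$. Hoffman's bound then gives

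$$\operatorname{dist}(u(t),S_{a(t)})\le C\delta\qquad(t\ge T).\tag{3.6}$$

Step 2: *Constraints with a larger slack have little total effect.*

We claim that

$$\int_{\{t:\,a(t)\le\ell_p\}}e^{-(h(t)+3\delta)/r(t)}\,dt\le C\varepsilon,\qquad\int_0^Te^{-3\delta/r(t)}\,dt\le C\varepsilon.\tag{3.7}$$

The second integral is at most $TN^{-3}\le C\varepsilon$.

For the first, fix an integer $j$. By (3.2), the integral of $e^{-j\varepsilon/r}$ over $\{t:a(t)\le j\varepsilon\}$ is at most $1$. Where $(j-1)\varepsilon<h\le j\varepsilon$, we have $h+3\delta\ge j\varepsilon+2\delta$. These times therefore contribute at most $e^{-2\delta/\varepsilon}=N^{-2}$. Since $a_-\le h\le\ell_p$, at most $CN$ values of $j$ occur. The total is at most $C/N\le C\varepsilon$.

Step 3: *Comparison with a reflected path.*

Let $\chi$ be absolutely continuous on $[t_1,t_2]$, with

$$\dot\chi=-c-\sum_i\nu_iA_i'+g_0,\qquad\int_{t_1}^{t_2}\|g_0\|\le C\varepsilon .$$

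Let $\beta$ be a function with $\int_{t_1}^{t_2}e^{-(\beta+3\delta)/r}\le C\varepsilon$. Suppose that, for a constant $C_2\ge3$ and at almost every time, each index $i$ satisfies at least one of the following:

- (A) $|A_i(u-\chi)|\le C_2\delta$;
- (B) $\nu_i\ge0$, $\ s_i(\chi)\ge\beta$, $\ \nu_i(s_i(\chi)-\beta)=0$ and $s_i(u)\ge\beta-C_2\delta$.

We claim that

$$\|u(t)-\chi(t)\|\le\|u(t_1)-\chi(t_1)\|+C\delta\qquad(t_1\le t\le t_2).\tag{3.8}$$

Put $w=u-\chi$ and $\eta=C_2\delta$. Then $\dot w=-\sum_i(\mu_i-\nu_i)A_i'-g_0$ and $A_iw=s_i(\chi)-s_i(u)$. Choose $\theta_i$ as follows.

- If $|A_iw|\le\eta$, take $\theta_i=\mu_i-\nu_i$.
- If $A_iw>\eta$, then (B) holds and $s_i(\chi)>\beta$, so $\nu_i=0$. Take $\theta_i=\mu_i\ge0$.
- If $A_iw<-\eta$, then (B) holds and $s_i(u)>\beta+3\delta$. Take $\theta_i=-\nu_i\le0$. The omitted coefficient $\mu_i$ is at most $e^{-(\beta+3\delta)/r}$.

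Lemma 2.2 with $g=\|g_0\|+mLe^{-(\beta+3\delta)/r}$ proves (3.8).

Step 4: *The three time ranges.*

We apply Step 3 three times. In each case, (3.7) supplies the condition on $\beta$.

On $[0,\varepsilon]$ take $\chi(t)=\xi(h(t))=\xi(a(t))$, $\beta=h$ and $g_0=c$. This path equals $u_0$ near $t=0$. By (2.3) and (3.5), every index satisfies (B). Hence $\|u-\chi\|\le C\delta$.

On $[\varepsilon,T]$ take $\chi=y$, $\beta=0$ and $g_0=0$. By (2.4), (3.4) and (3.5), every index satisfies (B). The initial error is at most $C\delta$, because $\xi(0)=y(0)$ and so $\|\xi(a(\varepsilon))-y(\varepsilon)\|\le C\delta$. Hence again $\|u-\chi\|\le C\delta$.

For $t\ge T$ take $\chi(t)=\zeta(a(t))$. If $a(t)\ge\ell_p$, then $S_{a(t)}=\{\chi(t)\}$ and (3.6) is the required bound. Otherwise apply Step 3 on $[T,t]$ with $\beta=a(\cdot)$ and $g_0=0$. By (2.1), inserting the term $-c$ in $\dot\chi$ changes only the coefficients indexed by $I_0$. At a time when $\ell_k<a<\ell_{k+1}$, the indices in $I_k$ satisfy (A), by (2.2) and (3.6). The others satisfy (B), by (2.5) and (3.5). The initial error is at most $C\delta$, by (3.4) and $y(T)=\zeta(0)$.

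In all three ranges, $\chi(t)\in\Gamma(u_0)$ and $\|u(t)-\chi(t)\|\le C\delta$. Finally, $\|z-\chi\|$ is at most $C\varepsilon$ in the first range, at most $C\delta$ in the second by (3.4), and zero in the third. □

Now let $r$ tend to $0$, and put

$$\alpha=\inf\Big\{a>0:\int_{t_0}^\infty e^{-a/r}<\infty\Big\}\in[0,\infty].$$

A power of $r$ can be absorbed by an arbitrarily small change of $a$. So Fast Decay means $\alpha=0$, for which $S_\alpha=S$. Slow Decay means $\alpha=\infty$, for which $S_\alpha=\{x^*\}$.

**Theorem 3.3.** *Let $r$ be admissible and tend to $0$. Every solution of (E) converges to a point $u_\infty\in S_\alpha$. Moreover:*

*(a) If $r\le\varepsilon\le1$, then $\|u_\infty-R_{\bar a}(u_0)\|\le C\varepsilon\ln((3+\|u_0\|)/\varepsilon)$.*

*(b) Let $U_{t_1}(x)$ be the limit of the solution with $u(t_1)=x$. As $t_1\to\infty$, $U_{t_1}\to R_\alpha$ uniformly on bounded sets.*

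*(c) Every point of the relative interior of $S_\alpha$ is a value of $U_{t_1}$ for all sufficiently large $t_1$.*

**Proof.** Let $\varepsilon(t_1)=\sup_{t\ge t_1}r(t)$, and let $\bar a(t_1)$ be the number $\bar a$ for the initial time $t_1$. As $t_1\to\infty$, we have $\varepsilon(t_1)\to0$ and $\bar a(t_1)\downarrow\alpha$.

The solution is bounded, by Proposition 3.1(b) applied from a time after which $r\le1$. Apply Theorem 3.2 from time $t_1$. It shows that all cluster points of $u$ lie in a ball centered at $R_{\bar a(t_1)}(u(t_1))\in S_\alpha$, whose radius tends to $0$ as $t_1\to\infty$. So $u$ converges to a point of $S_\alpha$.

Letting $t\to\infty$ in Theorem 3.2 gives (a). Part (b) follows from (a), since $a\mapsto R_a(x)$ is $C$-Lipschitz.

For (c), let $B\subset S_\alpha$ be a closed ball of the affine hull of $S_\alpha$, centered at the given point $\bar x$. The map $U_{t_1}$ is nonexpansive and takes values in $S_\alpha$. By (b), it tends to the identity uniformly on $B$. For large $t_1$, the map $x\mapsto\bar x+x-U_{t_1}(x)$ therefore sends $B$ into itself. Brouwer's theorem gives a fixed point, at which $U_{t_1}(x)=\bar x$. □

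For instance, let $r(t)=k/\ln t$ with $k>0$, a case covered by neither condition of [7]. For large $t_0$, direct integration gives $k\le\bar a\le k(1+\ln\ln t_0/\ln t_0)$. Hence, for fixed $k$ and $u_0$,

$$u_\infty=R_k(u_0)+O\Big(\frac{\ln\ln t_0}{\ln t_0}\Big).$$

**Example 3.4.** The order $\varepsilon\ln(1/\varepsilon)$ is optimal, even for the distance from $u_\infty$ to the whole line $\Gamma(u_0)$. Take $n=2$, $c=0$, $t_0=0$, $u_0=0$ and

$$s_1=x_1,\qquad s_2=x_1+x_2,\qquad s_3=6-2x_1-x_2.$$

Then $x^*=(2,0)$ and $R_a(0)=(a,0)$ for $0\le a\le2$, so $\Gamma(0)=[0,2]\times\{0\}$.

Let $r=\varepsilon$ up to $t_1=e^{1/\varepsilon}$, and $r(t)=\varepsilon^2e^{t_1-t}$ afterwards. On $(0,t_1]$ we have $a(t)=\varepsilon\ln t\le1$. Theorem 3.2 gives $u(t)=(\max(a(t),0),0)+o(1)$ there, uniformly as $\varepsilon\to0$.

Consider $Q=u_2+\varepsilon e^{u_2/\varepsilon}-u_1$. Since $\mu_1=\mu_2e^{u_2/\varepsilon}$ on this interval,

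$$\dot Q=(1-e^{u_2/\varepsilon})\mu_3=O(e^{-3/\varepsilon}),\qquad Q(0)=\varepsilon.$$

Hence $Q(t_1)\to0$, and so $\varepsilon e^{u_2(t_1)/\varepsilon}\to1$. Next, $\bar a(t_1)=O(\varepsilon^2)$ and $u(t_1)$ is close to $(1,0)$, so $R_{\bar a(t_1)}$ fixes $u(t_1)$. Theorem 3.3(a), applied from $t_1$, gives $u_\infty=u(t_1)+o(\varepsilon)$. Therefore

$$\operatorname{dist}(u_\infty,\Gamma(0))=\varepsilon\ln(1/\varepsilon)+o(\varepsilon).$$

## 4. The dual trajectory

The point $R_0(u_0)$ may lie on the relative boundary of $S$. The true limit never does, however fast $r$ decays.

Let $P$ be the orthogonal projection onto $\{x:A_ix=0,\ i\in I_0\}$, and let $v=x^*+P(u-x^*)$ be the projection of $u$ onto $M_0$. By (2.1),

$$\dot v=-\sum_{i\notin I_0}\mu_iPA_i'.\tag{4.1}$$

**Theorem 4.1.** *If $r$ is admissible and tends to $0$, then $s_i(u_\infty)>0$ for every $i\notin I_0$. Thus $u_\infty$ lies in the relative interior of $S$, and $\mu_i(t)\to0$ for $i\notin I_0$.*

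**Proof.** Suppose that $B=\{i\notin I_0:s_i(u_\infty)=0\}$ is nonempty, and put $\mu_B=\sum_{i\in B}\mu_i$. For $i\notin I_0\cup B$ we have $\mu_i=o(\mu_B)$. By (4.1), for almost all large $t$,

$$\frac d{dt}\langle v,x^*-u_\infty\rangle=\sum_{i\notin I_0}\mu_i\,(\sigma_i-s_i(u_\infty))\ge\tfrac12\ell_1\mu_B.$$

Since $v\to u_\infty$, the function $\mu_B$ is integrable, and so is every $\mu_i$ with $i\notin I_0$.

Let $\omega_i(t)=\int_t^\infty\mu_i$ and $q=\sum_{i\in B}\omega_iPA_i'$. The identity $\langle q,u_\infty-x^*\rangle=\sum_{i\in B}\omega_i\sigma_i$ shows that $q\neq0$ and $\sum_{i\in B}\omega_i=O(\|q\|)$. Integrating (4.1) therefore gives $v-u_\infty=q+o(\|q\|)$. So, for large $t$,

$$0<\langle q,v-u_\infty\rangle=-\sum_{i\in B}\omega_i\,s_i(v).$$

At each large time, some $i\in B$ thus has $s_i(v)<0$. As $\|u-v\|\le D_0$, this implies $\mu_B\ge e^{-LD_0/r}$.

It follows that the set $\{t:D_0\le Kr\}$ has finite measure. On this set every $\mu_i$ is at most $e^{LK}$, so $\dot D_0$ is bounded. Off this set $\dot D_0\le-\kappa$, by Proposition 3.1(a). Hence $D_0\to-\infty$, which is impossible. □

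Let $W$ be the span of the $A_i'$ with $i\in I_0$. By (2.1), the function

$$G(x)=c'x+\sum_{i\in I_0}e^{A_ix}=\sum_{i\in I_0}\big(e^{A_ix}-\lambda_iA_ix\big)$$

is strictly convex and coercive on $W$. Let $d$ be its minimizer there. Put $\lambda_i^*=e^{A_id}$ for $i\in I_0$, and $\lambda_i^*=0$ otherwise. Then $c+A'\lambda^*=0$, and $\lambda^*$ is the dual optimal solution minimizing $\sum_i\lambda_i(\ln\lambda_i-1)$, as in [9].

Consider the following condition on $r$.

**(N)** There is a locally Lipschitz function $\rho$, defined for large $t$, such that $\rho(t)/r(t)\to1$ and, outside a null set, $\dot\rho(t)\to0$.

This is the property known as *self-neglecting* in the theory of regular variation [5, §2.11].

**Theorem 4.2.** *Let $r$ be admissible and tend to $0$.*

*(a) If (N) holds, then $\mu(t)\to\lambda^*$ for every solution of (E).*

*(b) Suppose that $c+\sum_{i\in I_0}A_i'\ne0$. If $\mu(t)$ converges in $\mathbb R^m$ for one solution, then (N) holds.*

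*(c) For nonincreasing $r$, condition (N) is equivalent to $r(t+r(t))/r(t)\to1$.*

**Proof.** (a) Let $w=u-v\in W$. Then $\mu_i=e^{A_iw/r}$ for $i\in I_0$. By Theorem 4.1,

$$\dot w=-\nabla G(w/r)+o(1),$$

and it suffices to prove that $w/r\to d$. We may assume $W\ne\{0\}$.

Fix $\eta>0$. By strict convexity and compactness, there is $\beta>0$ such that

$$\langle\nabla G(x+\theta e),e\rangle\ge2\beta$$

for $\theta=\eta$, all unit vectors $e\in W$, and all $x\in W$ near $d$. By convexity, the same holds for all $\theta\ge\eta$.

Put $\psi=\|w-\rho d\|-2\eta\rho$. At a large time with $\psi>0$, we have $w/r=(\rho/r)d+\theta e$, where $e=(w-\rho d)/\|w-\rho d\|$ and $\theta\ge\eta$. At almost every such time,

$$\dot\psi\le-2\beta+o(1)+(\|d\|+2\eta)|\dot\rho|\le-\beta.$$

So $\psi\le0$ from some time on. Since $\eta$ is arbitrary, $w/r\to d$.

(b) Let $\mu\to\bar\mu$. Then $\dot u\to-c-A'\bar\mu$, and this limit is zero because $u$ converges. By Theorem 4.1 and (2.1), $\sum_{i\in I_0}(\lambda_i-\bar\mu_i)A_i'=0$. Taking the scalar product with $(u-x^*)/r$ gives

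$$\sum_{i\in I_0}(\lambda_i-\bar\mu_i)\ln\mu_i(t)=0.$$

If $\bar\mu_i=0$ for some $i\in I_0$, the left side would tend to $-\infty$. So all these limits are positive. By hypothesis, at least one of them, say $\bar\mu_j$, differs from $1$. The function

$$\rho=\frac{A_ju-b_j}{\ln\bar\mu_j}=r\,\frac{\ln\mu_j}{\ln\bar\mu_j}$$

satisfies (N).

(c) Under (N), $\rho(t+r(t))=\rho(t)+o(r(t))$, which gives the stated limit.

Conversely, let $t_{k+1}=t_k+r(t_k)$. Admissibility implies $t_k\to\infty$. Let $\rho$ interpolate the values $r(t_k)$ linearly. Its slopes $r(t_{k+1})/r(t_k)-1$ tend to $0$. On $[t_k,t_{k+1}]$, both $r$ and $\rho$ lie between $r(t_{k+1})$ and $r(t_k)$, so $\rho/r\to1$. □

**Remark 4.3.** The hypothesis in Theorem 4.2(b) cannot simply be omitted. If $c=0$ and $I_0=\emptyset$, Theorem 4.1 gives $\mu(t)\to0$ for every admissible $r$ tending to $0$.
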